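\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Cp}{\operatorname{cap}}
\newcommand{\dist}{\operatorname{dist}}

\title{Approximate Controllability of the Heat Equation in a Half-Plane
by Dirichlet Controls with a Common Majorant:\\ the Constants $1/4$ and $\pi/8$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The heat equation in a half-plane is known to be approximately controllable in
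$L^2$ by bounded Dirichlet controls $u(x,t)$, $x\in\R$, $t\in(0,T)$. We ask when
this remains true under the restriction $|u(x,t)|\le g(x)$, with one function
$g$ for all states and all accuracies. The majorant $e^{x^2/(4T)}$ is sufficient,
and $e^{x^2/(4T)-\delta|x|}$ is not sufficient for any $\delta>0$. If $g=e^{x^2}$
on a set $E$ of infinite measure and $g=0$ elsewhere, there is a minimal time of
approximate controllability, and these times fill exactly the segment
$[1/4,\pi/8]$. When $E$ is a union of intervals with lengths bounded below, the
minimal time is $1/4$ if the upper density of $E$, measured by logarithmic
capacity, is one, and it is $\pi/8$ if this density is zero. For unit intervals
placed at the points $\exp(n^\alpha)$, it equals $1/4$ if $0<\alpha<1/2$ and
$\pi/8$ if $\alpha>1/2$.

\medskip\noindent
\emph{Key words:} heat equation, approximate controllability, half-plane,
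constrained control, minimal time, logarithmic capacity
\end{abstract}

\section{Introduction}\label{s1}

Let $\Pi=\R_+\times\R$ and $T>0$. The subject of this paper is the control system
\begin{align}
&w_t=\Delta w, && y\in\Pi,\ t\in(0,T),\label{eq}\\
&w(0,x,t)=u(x,t), && x\in\R,\ t\in(0,T),\label{bc}\\
&w(\cdot,0)=w^0\in L^2(\Pi),\label{ic}
\end{align}
in which the control $u$ is taken from the class
\[
U[0,T]=\Big\{u\in L^\infty(\R\times(0,T))\ \Big|\
\sup_{t\in[0,T]}|u(\cdot,t)|\in L^2(\R)\Big\}.
\]

Micu and Zuazua \cite{MZ} showed that this system is not null-controllable.
Fardigola and Khalina \cite[Theorem 4.1]{FKh2}, building on their work on a
half-axis \cite{FKh1}, introduced the class $U[0,T]$ and proved constructively
that it gives approximate controllability between any two states of $L^2(\Pi)$.
Each control in $U[0,T]$ has a majorant $g(x)=\sup_t|u(x,t)|$, and the basic
estimate of \cite{FKh2} is written in terms of it. This majorant depends on the
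two states and on the accuracy. We study how far the theorem of \cite{FKh2} can
be strengthened by prescribing the majorant in advance. We call $g$
\emph{sufficient} if approximate controllability holds with controls
$u\in U[0,T]$ such that $|u(x,t)|\le g(x)$.

By duality, this is a question about the decay of the boundary flux of a free
solution as $|x|\to\infty$. Divergence criteria of this type are classical for
constrained controls (see, e.g., \cite{SB}). Null-controllability by interior
controls belonging to weighted spaces and supported in unbounded unions of
intervals was studied in \cite{CMV}. The largest possible Gaussian decay of a
solution on the whole space is given by Hardy's theorem \cite{Hardy}; see
\cite{EKPV2} for equations with potentials. Versions of Hardy's theorem on
discrete sets were obtained in \cite{RS,Lys}. The sets in \cite{RS} have gaps of
size $O(1/|x|)$, while ours may have arbitrarily long gaps. The closest
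estimate on individual distant balls that we know is that of Escauriaza, Kenig,
Ponce, and Vega \cite{EKPV1}. For parabolic inequalities, it bounds the norm of a
nonzero time slice on the unit ball centred at $y$ from below by
$\exp(-N|y|^2\ln|y|)$, with an unspecified $N$. We know of no earlier result
that determines the sufficient majorants for \eqref{eq}--\eqref{ic}.

In the present paper, we first consider majorants of the form
$\exp\big(x^2/(4T)+b_\pm|x|+o(|x|)\big)$, $x\to\pm\infty$. For locally bounded
$g$ and finite $b_\pm$, we prove that $g$ is sufficient if and only if
$b_++b_-\ge0$ (Theorem \ref{whole}). This part is an adaptation of Hardy's
argument.

The main result concerns controls acting on a part $E$ of the boundary. Let
$\tau(E)$ be the minimal time for the majorant $e^{x^2}\mathbf 1_E(x)$. We prove
(Theorem \ref{main}) that
\[
\{\tau(E)\mid E\subset\R\text{ is measurable},\ |E|=\infty\}=[1/4,\pi/8].
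\]
So a set of infinite measure, however sparse, increases the minimal time by a
factor of at most $\pi/2$, and this factor is attained. The upper bound comes
from the estimate
\[
\liminf_{|x|\to\infty}\frac1{x^2}\ln\int_0^T\!\!\int_x^{x+1}
|\partial_{y_1}\varphi(0,s,t)|\,ds\,dt\ge-\frac{\pi}{8T},
\]
valid for every nonzero $L^2$ solution $\varphi$ with zero Dirichlet data
(Theorem \ref{lower}). Its constant is optimal. For unions of intervals with
lengths bounded below, the two extreme values of $\tau$ occur when the capacity
density of $E$ is one and zero, respectively. For example, unit intervals at the
points $n^{100}$ give the same minimal time as the whole boundary, while unit
intervals at the points $1.01^n$ give $\pi/8$. For the points $\exp(n^\alpha)$,
the change occurs at $\alpha=1/2$ (Example \ref{exalpha}).

The lower estimate of the flux combines an expansion in angular modes with
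harmonic measure in the complex time plane. Conformal mappings were used in a
related way to compute control constants in \cite{DE}. To construct solutions
with a small flux, we use the fact that the flux in a half-plane is essentially
an arbitrary holomorphic function of two variables subject to one growth
condition. This reduces the construction to that of a plurisubharmonic weight,
to which the H\"ormander--Bombieri theorem applies.

Section \ref{s2} contains the notation and the classical facts that we use.
Section \ref{s3} contains the formulation of the problem and a criterion of
sufficiency. Majorants on the whole boundary are treated in Section \ref{s4},
the minimal time is studied in Section \ref{s5}, and examples are given in
Section \ref{s6}.

\section{Notation}\label{s2}

We write $\N_0=\N\cup\{0\}$, $\C_+=\{t\in\C\mid\re t>0\}$, and
\[
\Phi(z,t)=\frac{(\im z)^2}{4\re t},\qquad (z,t)\in\C\times\C_+.
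\]
The Lebesgue measure of $E\subset\R$ is $|E|$, and its indicator is
$\mathbf 1_E$. The letter $C$ denotes constants that may change from line to line.
States and controls are real-valued. For $f\in L^2(\Pi)$, let $\widetilde f$ be
its odd extension in $y_1$, and let $\widehat f$ be the unitary Fourier transform
of $\widetilde f$.

For potential theory we refer to \cite{Ran}. The logarithmic capacity of a
compact set $K$ is $\Cp K$, so that $\Cp[0,1]=1/4$. If $\Cp K>0$ and $\mu_K$ is
the equilibrium measure, then
$G_K(z)=\int\ln|z-s|\,d\mu_K(s)-\ln\Cp K\ge0$ is the Green function with pole at
infinity.

The \emph{two-constants theorem} is used in the following form. Let $v\le0$ be
subharmonic in a neighbourhood $\Omega$ of a segment $I$, and let $v\le-L$ on
$I$. Then $v\le-L\omega$, where $\omega$ is the harmonic measure of $I$ in
$\Omega\setminus I$. Moreover, $\omega(z)\to1$ uniformly as $\dist(z,I)\to0$. The
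harmonic measure of $(0,S]$ in $\C_+\setminus(0,S]$ is
\[
\omega_S(t)=\frac2\pi\re\arcsin\frac St .
\]
Extended by $1$ to $(0,S]$, it is continuous and superharmonic in $\C_+$. If
$S/t=\sin(\alpha+i\beta)$, then $\re(S/t)=\sin\alpha\cosh\beta$ and
$\cosh^2\beta\le1+|S/t|^2$. Hence
\begin{equation}\label{om}
\omega_S(t)\ge\frac{2S}{\pi}\,\frac{\re t}{|t|^2+S^2},\qquad
\omega_S(t)\le\frac2\pi\arcsin\Big(\re\frac St\Big)\ \ \text{if }\re\frac St\le1 .
\end{equation}

We abbreviate ``plurisubharmonic'' to ``psh''. The next statement is a special
case of the H\"ormander--Bombieri theorem \cite[Theorem 4.4.4]{Hor}.

\begin{theorem}\label{HB}
Let $\Omega\subset\C^2$ be a convex domain, and let $V$ be psh in $\Omega$ and
bounded near some point. Then there is a holomorphic function $H\not\equiv0$ in
$\Omega$ such that $|H|^2e^{-2V}(1+|z|^2+|t|^2)^{-6}$ is integrable over $\Omega$.
\end{theorem}

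\section{Problem formulation and preliminary results}\label{s3}

For $u\in U[0,T]$, the end state of \eqref{eq}--\eqref{ic} is the sum of a term
in $L^2(\Pi)$ that does not depend on $u$ and of the function
\[
\mathcal W_u(y)=\int_0^T\!\!\int_\R P(y,x,t)\,u(x,T-t)\,dx\,dt,\qquad
P(y,x,t)=\frac{y_1}{4\pi t^2}\,e^{-(y_1^2+(y_2-x)^2)/(4t)},
\]
which also belongs to $L^2(\Pi)$ \cite[Section 3]{FKh2}.

\begin{definition}
A measurable function $g:\R\to[0,\infty)$ is a \emph{sufficient majorant in time
$T$} if, for all $w^0,w^T\in L^2(\Pi)$ and $\varepsilon>0$, there is
$u\in U[0,T]$ such that $|u(x,t)|\le g(x)$ almost everywhere and
$\|w(\cdot,T)-w^T\|_{L^2(\Pi)}<\varepsilon$.
\end{definition}

For $f\in L^2(\Pi)$, the boundary flux of the free solution with initial state
$f$ is
\[
h_f(x,t)=\partial_{y_1}\big(e^{t\Delta}\widetilde f\,\big)(0,x)
=\int_\Pi P(y,x,t)f(y)\,dy .
\]
Since $\widehat f$ is odd in $\xi_1$, we have
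\begin{equation}\label{four}
h_f(z,t)=\frac{i}{2\pi}\int_{\R^2}\xi_1e^{iz\xi_2-t|\xi|^2}\widehat f(\xi)\,d\xi
=\frac{i}{2\pi}\iint_{\mu>s^2}e^{izs-t\mu}\widehat f\big(\sqrt{\mu-s^2},s\big)\,ds\,d\mu .
\end{equation}
The first integral shows that $h_f$ is holomorphic in $\C\times\C_+$ and, by the
Cauchy--Schwarz inequality, that
\begin{equation}\label{growth}
|h_f(z,t)|\le C\|f\|_{L^2(\Pi)}\,(\re t)^{-1}e^{\Phi(z,t)} .
\end{equation}
The second integral shows that $h_f\not\equiv0$ if $f\ne0$. Put
\[
M_f(x)=\int_0^T|h_f(x,t)|\,dt .
\]

\begin{theorem}\label{crit}
A majorant $g$ is sufficient in time $T$ if and only if
$\int_\R g(x)M_f(x)\,dx=\infty$ for every nonzero $f\in L^2(\Pi)$.
\end{theorem}

\begin{proof}
Sufficiency of $g$ means that the convex set
$\mathscr R=\{\mathcal W_u\mid u\in U[0,T],\ |u|\le g\}$ is dense. By the
Hahn--Banach theorem, this holds if and only if
$\sup_{W\in\mathscr R}\langle W,f\rangle=\infty$ for all $f\ne0$. By Fubini's
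theorem,
\[
\langle\mathcal W_u,f\rangle=\int_0^T\!\!\int_\R u(x,T-t)h_f(x,t)\,dx\,dt
\le\int_\R gM_f\,dx .
\]
The controls
$u(x,T-t)=\min(g(x),n)\mathbf 1_{[-n,n]}(x)\operatorname{sgn}h_f(x,t)$, $n\in\N$,
show that the right-hand side is the supremum.
\end{proof}

Thus sufficiency is preserved when $T$ or $g$ increases, and when $g$ is
multiplied by a positive constant.

\begin{definition}
For a measurable set $E\subset\R$, the \emph{minimal time} $\tau(E)$ is the
infimum of those $T>0$ for which $e^{x^2}\mathbf 1_E(x)$ is sufficient in time $T$.
\end{definition}

We will pass from integral to pointwise bounds by the following lemma.

\begin{lemma}\label{markov}
Let $F$ be holomorphic, with $|F|\le1$, in the complex $r$-neighbourhood of a
segment $I\subset\R$. For $j\in\N_0$ and $n\in\N$,
\[
\max_I|F^{(j)}|\le Cn^{2j+2}\Big(\int_I|F|+2^{-n}\Big),
\]
where $C$ depends only on $j$, $r$, and $|I|$.
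\end{lemma}

\begin{proof}
Split $I$ into equal segments $J$ of length at most $r$. Let $Q$ be the Taylor
polynomial of $F$ of degree $n$ at the midpoint of $J$. On $J$, Cauchy's
inequalities give $|F-Q|\le2^{-n}$ and $|F^{(j)}-Q^{(j)}|\le Cn^j2^{-n}$. The
Markov and Nikolskii inequalities give $\max_J|Q^{(j)}|\le Cn^{2j+2}\int_J|Q|$.
\end{proof}

Apply this lemma to a constant multiple of $h_f(x,\cdot)$, using \eqref{growth}
and taking $n=\lfloor2Ax^2\rfloor+1$. For $0<\delta<T$, $A>0$, and $j\in\N_0$, we
get
\begin{equation}\label{pt}
\max_{\delta\le t\le T}|\partial_t^jh_f(x,t)|
\le C(1+|x|)^{4j+4}\big(M_f(x)+e^{-Ax^2}\big),\qquad x\in\R,
\end{equation}
with $C$ independent of $x$.

\section{Approximate controllability with a majorant on the whole boundary}\label{s4}

\begin{theorem}\label{whole}
Let $T>0$, and let $g:\R\to[0,\infty)$ be measurable.
\begin{enumerate}
\item[\rm(i)] If $g$ is sufficient in time $T$, then
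$\int_\R g(x)e^{-(x-a)^2/(4T)}dx=\infty$ for all $a\in\R$, with at most one
exception.
\item[\rm(ii)] Assume that $g$ is locally bounded and that the limits
\[
b_\pm=\lim_{x\to\pm\infty}\frac{\ln g(x)-x^2/(4T)}{|x|}\in[-\infty,+\infty]
\]
exist. Then $g$ is sufficient in time $T$ if and only if one of $b_\pm$ is
$+\infty$, or both are finite and $b_++b_-\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose that the integral is finite for $a_1$ and $a_2$, where $a_1<a_2$. Let
$f$ be the indicator of $(1,2)\times(a_1,a_2)$. For $0<t\le T$,
\[
0\le h_f(x,t)\le Ct^{-2}e^{-1/(4t)}
\big(e^{-(x-a_1)^2/(4T)}+e^{-(x-a_2)^2/(4T)}\big).
\]
Hence $\int gM_f<\infty$, and $g$ is not sufficient.

(ii) If the condition on $b_\pm$ fails, the interval $(2Tb_-,-2Tb_+)$ is nonempty
and the integral in (i) is finite for all $a$ in it. So $g$ is not sufficient.

Now let the condition hold, and suppose that $\int gM_f<\infty$ for some $f\ne0$.
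Write
\[
h_f(x,t)=\int_\R e^{-(x-s)^2/(4t)}p(s,t)\,ds,\qquad
p(s,t)=\frac1{4\pi t^2}\int_0^\infty y_1e^{-y_1^2/(4t)}f(y_1,s)\,dy_1 .
\]
The map $t\mapsto p(\cdot,t)\in L^2(\R)$ is holomorphic in $\C_+$ and is not
identically zero. Let $j$ be the least integer for which
$q=\partial_t^jp(\cdot,T)\ne0$. By the minimality of $j$,
\[
F(z):=e^{z^2/(4T)}\partial_t^jh_f(z,T)=\int_\R e^{zs/(2T)}e^{-s^2/(4T)}q(s)\,ds,
\]
and so $|F(z)|\le Ce^{(\re z)^2/(4T)}$.

Let $\beta<b_+$ be real. By \eqref{pt}, $\int_0^\infty e^{\beta x}|F(x)|\,dx<\infty$.
Therefore
\[
F_1(z)=\int_0^1e^{\beta(z+r)}F(z+r)\,dr
\]
is bounded on $\R_+$, and $|F_1(z)|\le Ce^{c(\re z)^2}$ for some $c>0$. We use
Hardy's device \cite{Hardy}. For $\varepsilon>0$, the function
$F_1(z)e^{i\varepsilon z^2}$ is bounded, uniformly in $\varepsilon$, on $\R_+$ and
in the part of the first quadrant where $2\varepsilon\im z\ge c\re z$. The
remaining sector has opening less than $\pi/2$, so the same bound holds there by
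the Phragm\'en--Lindel\"of principle. Letting $\varepsilon\to0$ and treating the
fourth quadrant in the same way, we find that $F_1$ is bounded for $\re z\ge0$.

We have $F_1(z)=\int e^{z(\beta+s/(2T))}\nu(s)\,ds$, where $\nu\in L^1(\R)$ is
the product of $q$ and a positive function. The Paley--Wiener theorem gives
$q(s)=0$ for almost all $s>-2T\beta$. Hence $q=0$ on $(-2Tb_+,\infty)$. By
symmetry, $q=0$ on $(-\infty,2Tb_-)$. These two sets cover $\R$ up to one point,
so $q=0$. This is a contradiction.
\end{proof}

\section{The minimal time of approximate controllability}\label{s5}

Let $\mathscr E$ be the class of closed unbounded sets $E\subset\R$ that are
unions of segments of length $d$, for some $d=d(E)>0$. The \emph{capacity
density} of $E\in\mathscr E$ is
\[
\kappa(E)=\limsup_{|R|\to\infty}4\Cp\big(R^{-1}E\cap[0,1]\big)\in[0,1],
\]
where $R$ takes both signs. This section is devoted to the following theorem.

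\begin{theorem}\label{main}
\begin{enumerate}
\item[\rm(i)] If $E\subset\R$ is measurable and $|E|=\infty$, then
$1/4\le\tau(E)\le\pi/8$.
\item[\rm(ii)] For each $\varepsilon>0$ there is $\kappa_0>0$ such that, for all
$E\in\mathscr E$,
\[
\kappa(E)>1-\kappa_0\ \Rightarrow\ \tau(E)\le\frac14+\varepsilon,\qquad
\kappa(E)<\kappa_0\ \Rightarrow\ \tau(E)\ge\frac\pi8-\varepsilon .
\]
In particular, $\tau(E)=1/4$ if $\kappa(E)=1$, and $\tau(E)=\pi/8$ if $\kappa(E)=0$.
\item[\rm(iii)] Every number in $[1/4,\pi/8]$ equals $\tau(E)$ for some
$E\in\mathscr E$.
\end{enumerate}
\end{theorem}

\subsection{A lower bound for the flux}

\begin{theorem}\label{lower}
Let $T>0$ and $f\in L^2(\Pi)$, $f\ne0$. Let $E_k\subset[x_k,x_k+1]$ be measurable
sets such that $|x_k|\to\infty$ and $\ln|E_k|=o(|x_k|)$. Then
\[
\liminf_{k\to\infty}\frac1{x_k^2}\ln\int_{E_k}M_f(x)\,dx\ge-\frac\pi{8T}.
\]
\end{theorem}

\begin{proof}
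Put $R=|x_k|$. Suppose that, along a subsequence,
$\int_{E_k}M_f\le e^{-\gamma R^2}$ with $\gamma T>\pi/8$. Fix $\delta>0$ such that
$S=T-\delta$ satisfies $\gamma S>\pi/8$. Put
\[
\varphi(\cdot,t)=e^{(t+\delta)\Delta}\widetilde f,\qquad h(z,t)=h_f(z,t+\delta).
\]
Multiplying $f$ by a small constant, we may assume that $|h|\le1$ for
$|\im z|<10$, $\re t>-\delta/2$.

\emph{Step 1: smallness in a complex neighbourhood.}
By Chebyshev's inequality and \eqref{pt}, there is a set $E'\subset E_k$ with
$|E'|\ge|E_k|/2$ on which $\max_{0\le t\le S}|h(x,t)|\le e^{-L}$, where
$L=(\gamma-o(1))R^2$. The function
\[
v(z)=\max\Big(0,\ L+\ln\max_{0\le t\le S}|h(z,t)|\Big)
\]
is continuous and subharmonic for $|z-x_k|<10$. It satisfies $0\le v\le L$ and
vanishes on $E'$. By Jensen's formula, its Riesz measure $\mu=\Delta v/(2\pi)$
has mass at most $L$ in the disc $|z-x_k|\le3$. Project this part of $\mu$ to
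$\R$ and apply the weak type inequality for the Hardy--Littlewood maximal
function. We obtain a point $a\in E'$ such that
\[
\mu\{|z-a|\le s\}\le8Ls/|E'|,\qquad 0<s\le1 .
\]
Put $r=|E'|/L$. Then $r\to0$ and $\ln r=o(R)$. By Jensen's formula, the mean of
$v$ over the circle $|z-a|=2r$ is at most $16$. Since $v\ge0$, Poisson's formula
gives $v\le48$ for $|z-a|\le r$. The two-constants theorem in $t$ now yields
\begin{equation}\label{poly}
|h(z,t)|\le e^{-(\gamma-o(1))R^2},\qquad |z-a|\le r,\quad\dist(t,[0,S])\le r .
\end{equation}

\emph{Step 2: continuation in time.}
Fix $K\in\N$. For integers $0\le m\le KR$, put
\[
A_m(t)=\big((\partial_{y_1}-i\partial_{y_2})^m\varphi\big)(0,a,t).
\]
The estimates below are uniform in $m$. The derivatives of $\varphi$ of even
order in $y_1$ vanish for $y_1=0$, and
\[
\partial_{y_1}^{2l+1}\partial_{y_2}^j\varphi(0,x,t)
=(\partial_t-\partial_x^2)^l\partial_x^jh(x,t).
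\]
So $A_m$ is a sum of at most $4^m$ derivatives of $h$ of order at most $m$, with
unimodular coefficients. Since $4^mm!\,r^{-m}=e^{o(R^2)}$, Cauchy's inequalities
and \eqref{poly} give $|A_m|\le e^{-(\gamma-o(1))R^2}$ on $[0,S]$. For
$\re t\ge0$, the Fourier representation of $\varphi$ gives
\[
|A_m(t)|\le C\big\||\xi|^me^{-\delta|\xi|^2}\big\|_{L^2(\R^2)}\le e^{o(R^2)}.
\]
By the two-constants theorem,
\begin{equation}\label{Am}
\ln|A_m(t)|\le-\gamma R^2\omega_S(t)+o(R^2),\qquad t\in\C_+ .
\end{equation}

\emph{Step 3: angular modes.}
Use polar coordinates $(\varrho,\vartheta)$ centred at $(0,a)$. Let
$\varphi_m(\varrho)$ be the $m$-th Fourier coefficient of $\varphi(\cdot,2)$ with
respect to $\vartheta$. For $m\ge0$,
\[
\varphi_m(\varrho)=\Big(\frac\varrho2\Big)^m\sum_{j=0}^\infty
\frac{(\varrho^2/4)^j}{j!\,(m+j)!}\,A_m^{(j)}(2).
\]
For a plane wave $e^{i\xi\cdot y-t|\xi|^2}$, this is the power series of the
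Bessel function $J_m$. The general case follows by integration in $\xi$, which
converges absolutely because of the Gaussian factor. Let $\Lambda$ be the
boundary of the region $\{|t-2|<N,\ \re t>1\}$, $N>1$. By Cauchy's formula,
\begin{equation}\label{mode}
\varphi_m(\varrho)=\frac{(\varrho/2)^m}{2\pi i}\oint_\Lambda A_m(t)\,
e_m\Big(\frac{\varrho^2}{4(t-2)}\Big)\frac{dt}{t-2},\qquad
e_m(\zeta)=\sum_{j=0}^\infty\frac{\zeta^j}{(m+j)!}.
\end{equation}
Here $e_0(\zeta)=e^\zeta$, and
$e_m(\zeta)=\frac1{(m-1)!}\int_0^1e^{\zeta s}(1-s)^{m-1}ds$ for $m\ge1$. Hence
$|e_m(\zeta)|\le\max(1,e^{\re\zeta})$. For a large fixed $N$,
\begin{equation}\label{key}
\max\Big(0,\re\frac1{4(t-2)}\Big)<\gamma\,\omega_S(t),\qquad t\in\Lambda .
\end{equation}
This is clear if $\re t\le2$. At the other points of $\Lambda$, the left-hand side
is at most $\re t/(4N^2)$. By \eqref{om}, the right-hand side is at least
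$\frac{2\gamma S}\pi\re t/((N+2)^2+S^2)$. It remains to recall that
$2\gamma S/\pi>1/4$.

Fix $y\in\R^2$ and take $\varrho=|y-(0,a)|=R+O(1)$. By
\eqref{Am}--\eqref{key} and the compactness of $\Lambda$, there is $c>0$ such
that $|\varphi_m(\varrho)|\le e^{-cR^2}$ for $0\le m\le KR$ and large $R$. The same
holds for $-KR\le m<0$, since $\varphi$ is real.

The gradient of $\varphi(\cdot,2)$ is bounded. So, on the circle of radius
$\varrho$, this function is Lipschitz in $\vartheta$ with constant $C\varrho$. Its
Jackson mean of degree at most $KR$ differs from it by at most $C\varrho/(KR)$.
The modulus of this mean does not exceed $\sum_{|m|\le KR}|\varphi_m(\varrho)|$,
which tends to zero. Therefore $|\varphi(y,2)|\le C/K$, with $C$ independent of
$K$. Letting $K\to\infty$, we get $\varphi(\cdot,2)=0$. Hence $f=0$, a
contradiction.
\end{proof}

\subsection{Reduction to plurisubharmonic functions}

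\begin{lemma}\label{tof}
Let $E\in\mathscr E$, $0<\delta<T<\tau(E)$, and $0<\gamma<1$. Then there is
$f\ne0$ such that $|h_f(x,t)|\le Ce^{-\gamma x^2}$ for $x\in E$, $t\in[\delta,T]$.
\end{lemma}

\begin{proof}
By Theorem \ref{crit}, $\int_Ee^{x^2}M_f\,dx<\infty$ for some $f\ne0$. Let
$x\in I\subset E$, where $I$ is a segment of length $d$. By \eqref{pt},
\[
\int_I|h_f(s,t)|\,ds\le C(1+|x|)^4e^{-x^2+2d|x|},\qquad t\in[\delta,T].
\]
Now apply Lemma \ref{markov} on $I$, using \eqref{growth}, with $j=0$ and
$n=\lfloor2x^2\rfloor+1$.
\end{proof}

\begin{theorem}\label{psh}
Let $E\in\mathscr E$, $0<\delta<T$, and $\gamma>0$. Let $V$ be psh in
$\C\times\{\re t>\delta\}$ and bounded near some point. Assume that
$V\le\Phi+C$ and that
\[
V(x,t)\le-\gamma x^2+C,\qquad x\in E,\ t\in(\delta,T].
\]
Then $\tau(E)\ge\gamma(T-\delta)$.
\end{theorem}

\begin{proof}
For $c>0$, the function $cV(z,ct)$ satisfies the same assumptions with
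$\delta/c$, $T/c$, $c\gamma$ in place of $\delta$, $T$, $\gamma$. So it is enough
to prove that $\tau(E)\ge T-\delta$ when $\gamma>1$.

Fix $\gamma'\in(1,\gamma)$, $\delta'\in(\delta,T)$, and $a\in(0,1)$. The function
$V$ is bounded above for $|\im z|<1$. Apply the two-constants theorem first in
$t$, and then in $z$ near a segment of length $d$ that contains $x$ and lies in
$E$. We obtain $r\in(0,\delta'-\delta)$ such that
\[
V(z,t)\le-\gamma'x^2+C\quad\text{if } x\in E,\ |z-x|\le r,\
\dist(t,[\delta',T])\le r .
\]
For $\re t>\delta'$, the maximum of $\Phi$ over the polydisc of radius $r$ centred
at $(z,t)$ is
\[
\frac{(|\im z|+r)^2}{4(\re t-r)}\le\frac{(\im z)^2}{4(\re t-\delta')}
+\frac{r^2}{4(\delta'-r)} .
\]
Take $H$ from Theorem \ref{HB}. The mean value inequality on these polydiscs gives
\begin{align*}
|H(z,t+\delta')|&\le C(1+|z|+|t|)^6e^{\Phi(z,t)}, &&(z,t)\in\C\times\C_+,\\
|H(x,t+\delta')|&\le C(1+|x|)^6e^{-\gamma'x^2}, && x\in E,\ 0<t\le T-\delta'.
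\end{align*}
Put
\[
h(z,t)=H\Big(z,\frac ta+\delta'\Big)\Big(\frac{\sin z}z\Big)^7
\frac{e^{-Bt}}{(1+t)^7},\qquad B=1+\frac{49}{1-a}.
\]
Since $7|\im z|\le(1-a)\Phi(z,t)+(B-1)\re t$, we have
\[
|h(z,t)|\le C(1+|z|)^{-1}(1+|t|)^{-1}e^{\Phi(z,t)-\re t}.
\]
Apply the Paley--Wiener theorem for tube domains
\cite[Chapter III, Theorem 2.3]{SW} to an exhaustion of the base
$\{(\im z,\re t)\}=\R\times\R_+$. It gives a function $F\ne0$ such that
\[
h(z,t)=\iint e^{izs-t\mu}F(s,\mu)\,ds\,d\mu,\qquad
\iint|F|^2e^{-2\eta s-2\sigma\mu}\,ds\,d\mu\le Ce^{\eta^2/(2\sigma)-2\sigma}
\]
for all $\eta\in\R$ and $\sigma>0$. Taking $\eta=0$ and $\sigma\to0$, we get
$F\in L^2(\R^2)$. Taking $\eta=-2\sigma s_0$ and $\sigma\to\infty$, we get $F=0$
for $\mu<2s_0s-s_0^2+1$. As $s_0$ is arbitrary, $F=0$ for $\mu<s^2+1$. Therefore
\[
\widehat f(\xi)=-2\pi i\,(\operatorname{sgn}\xi_1)\,F(\xi_2,|\xi|^2)
\]
defines a nonzero complex-valued $f\in L^2(\Pi)$, and $h_f=h$ by \eqref{four}.
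Replace $f$ by its real or imaginary part, whichever is nonzero. Then
$|h_f(x,t)|\le Ce^{-\gamma'x^2}$ for $x\in E$, $0<t\le a(T-\delta')$. By Theorem
\ref{crit}, $\tau(E)\ge a(T-\delta')$. Let $a\to1$ and $\delta'\to\delta$.
\end{proof}

\subsection{Sets of large capacity density}

\begin{theorem}\label{thick}
For each $T_0>1/4$ there is $\kappa_1<1$ such that $\tau(E)\le T_0$ whenever
$E\in\mathscr E$ and $\kappa(E)>\kappa_1$.
\end{theorem}

\begin{proof}
Put $c=1/(4T_0)$ and fix $b>0$ with $b+c<1$. Suppose that $\tau(E)>T_0$ and
$\kappa(E)>e^{-\varepsilon^2}$, where $\varepsilon\in(0,1)$ is small. We will show
that $\varepsilon$ is bounded below by a positive number depending only on $b$.

By Lemma \ref{tof} and the analyticity of $h_f$ in $t$, there are $f$ and
$T_1>T_0$ such that $h_f(\cdot,T_1)\not\equiv0$ and
$|h_f(x,T_1)|\le Ce^{-(b+c)x^2}$ on $E$. By \eqref{growth}, a constant multiple
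$F\not\equiv0$ of $e^{cz^2}h_f(z,T_1)$ satisfies
\[
|F(z)|\le e^{c(\re z)^2},\quad z\in\C,\qquad |F(x)|\le e^{-bx^2},\quad x\in E .
\]
Choose a sequence $|R|\to\infty$ along which $K=R^{-1}E\cap[0,1]$ satisfies
$4\Cp K>e^{-\varepsilon^2}$. Put $v_R(z)=R^{-2}\ln|F(Rz)|$.

The function $G_K-G_{[0,1]}$ is nonnegative and harmonic outside $[0,1]$,
including at infinity, where its value is at most $\varepsilon^2$. By Harnack's
inequality, it is at most $\varepsilon^2\coth(\varepsilon/2)\le3\varepsilon$ on
the ellipse $G_{[0,1]}=\varepsilon$. Hence $G_K\le4\varepsilon$ on $[0,1]$. The
subharmonic function $v_R+b\re z^2$ is nonpositive on $K$ and is at most $9$ on
the circle $|z|=3$, where $G_K\ge G_{[0,1]}\ge1$. So it is at most $9G_K$ inside
this circle. Therefore
\[
v_R(x)\le-bx^2+\beta,\qquad x\in[0,1],\quad\text{where }\beta=36\varepsilon .
\]

We may assume that $\beta<1$. For $z$ in the first quadrant, write
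$z^2=re^{i\vartheta}$. Let $\omega\le4r/\pi$ be the harmonic measure of the
semicircle in the half-disc $\{r<1,\ 0<\vartheta<\pi\}$. The maximum principle in
this half-disc gives
\[
v_R\le\frac b\pi\,r\big(\sin\vartheta\ln r+(\vartheta-\pi)\cos\vartheta\big)
+\beta+\omega .
\]
Indeed, the right-hand side is harmonic. It equals $-br+\beta$ for $\vartheta=0$,
it is positive for $\vartheta=\pi$, and it is at least $1-b>c$ for $r=1$. For
$r=\beta$, we get
\[
v_R\le\beta\Big(4-\frac b\pi\sin\vartheta\,\ln\frac1\beta\Big).
\]
On the rest of the circle $|z|=\sqrt\beta$, we have $v_R\le\beta$. So the mean of
$v_R$ over this circle is at most $\beta\big(4-\frac b{2\pi^2}\ln\frac1\beta\big)$.
The circular means of $\ln|F|$ are nondecreasing, so the lower limit of this mean
as $|R|\to\infty$ is nonnegative. Hence $36\varepsilon\ge e^{-8\pi^2/b}$.
\end{proof}

\subsection{Sets of small capacity density}

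\begin{theorem}\label{thin}
For each $T_0<\pi/8$ there is $\kappa_0>0$ such that $\tau(E)\ge T_0$ whenever
$E\in\mathscr E$ and $\kappa(E)<\kappa_0$.
\end{theorem}

\begin{proof}
Choose $k\in(0,1/4)$ and $\theta,\delta\in(0,1)$ such that
$\gamma=(1-\theta)k\pi/2$ satisfies $\gamma(1-\delta)\ge T_0$. Note that
$\gamma<1$. By Theorem \ref{psh}, it is enough to construct a continuous psh
function $V\le\Phi$ in $\C\times\{\re t>\delta\}$ such that
$V(x,t)\le-\gamma x^2$ for $t\in(\delta,1]$ and all $x\in E$ with $|x|$ large. We
write
\[
\lambda=\frac1{4t},\qquad\ell=\re\lambda,\qquad
\Gamma(s)=\{z\in\C\mid|\im z|\le s|\re z|\}.
\]
The objects in Steps 1--3 do not depend on $E$.

\emph{Step 1: a profile in time.}
Choose $a\in(4k,1)$ and then $\ell_1\in(0,1/4)$ with
$k\arcsin4\ell_1<a\ell_1$. Choose $c>0$ so small that
\[
c<a\ell_1-k\arcsin4\ell_1,\qquad\eta:=c(a^{-1/2}-1)<\ell_1 .
\]
The function $v_0(\ell)=-c\ell/(c+\ell)$ is convex, $v_0>-c$, and
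$v_0'(\eta)=-a$. Let $v_1(\ell)$ equal $v_0(\ell)$ for $\ell\le\eta$, and continue
it by its tangent line for $\ell>\eta$. Then $v_1$ is convex, $v_1\le v_0$, and
$v_1\le-a\ell$. Put $v_2(t)=-c-\frac{k\pi}2\omega_1(t)$. Both $v_1(\ell)$ and
$v_2$ are subharmonic in $t\in\C_+$. On the curve $\ell=\ell_1$, \eqref{om} gives
\[
v_2\ge-c-k\arcsin4\ell_1>-a\ell_1\ge v_1 .
\]
Define $v=\max(v_1,v_2)$ where $\ell\le\ell_1$, and $v=v_2$ where $\ell>\ell_1$.
Then $v$ is bounded, continuous, and subharmonic in $\C_+$, and
\begin{equation}\label{v}
v\le v_0,\qquad v=v_0\ \text{ if }\ell\le\eta,\qquad
v\le-k\pi/2\ \text{ on }(0,1].
\end{equation}

\emph{Step 2: a background function.}
A direct computation gives $\Phi=-\re(\lambda z^2)+(\re\lambda z)^2/\ell$. Put
\[
V_0=-\re(\lambda z^2)+(\re\lambda z)^2
\Big(\frac{1-\theta}{c+\ell}+\frac\theta\ell\Big).
\]
Then $V_0\le\Phi$, and $V_0(x,t)=(1-\theta)v_0(\ell)x^2$ for real $x$.

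Take $(\lambda,\lambda z)$ as holomorphic coordinates and put $m=\re\lambda z$.
The first term of $V_0$ is pluriharmonic. The second is a function of $(\ell,m)$
with the Hessian
\[
\frac{2(1-\theta)}{c+\ell}\Big(dm-\frac m{c+\ell}\,d\ell\Big)^2
+\frac{2\theta}\ell\Big(dm-\frac m\ell\,d\ell\Big)^2 .
\]
So $V_0$ is psh, and its Levi form is positive definite where $m\ne0$.

The set $D=\{t\mid\re t\ge\delta,\ \ell\ge\eta/4\}$ is compact. Choose $s_0>0$
such that $m\ne0$ on $(\Gamma(s_0)\setminus\{0\})\times D$. Let $\rho\ge0$ be
smooth in $\C\setminus\{0\}$, positively homogeneous of degree two, equal to $x^2$
on $\R$, and equal to zero outside $\Gamma(s_0/2)$. Let $\chi(\ell)\ge0$ be smooth,
with $\chi=0$ for $\ell\le\eta/2$ and $\chi(\eta)=1$. By compactness and
homogeneity in $z$, there is $\varepsilon>0$ for which the functions
\[
V_0-\varepsilon|z|^2\qquad\text{and}\qquad V_1=V_0-\varepsilon\chi(\ell)\rho(z)
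\]
have nonnegative Levi forms on $(\Gamma(s_0)\setminus\{0\})\times D$. Then $V_1$
is psh in $\C\times\{\re t>\delta\}$. Indeed, it coincides with $V_0$ near all
other points with $z\ne0$, and it is continuous across the line $z=0$.

\emph{Step 3: extension of the profile.}
Put $\bar v=(1-\theta)v-\varepsilon/2<0$. For $N>0$, the continuous function
\[
W(z,t)=\sup_{y\in\R}\big(\bar v(t)y^2-N\re(z-y)^2\big)
=N(\im z)^2+\Big(\bar v+\frac{\bar v^2}{N-\bar v}\Big)(\re z)^2
\]
is psh, being a supremum of psh functions. Fix $N$ so large that
\begin{equation}\label{W}
\big((1-\theta)v-\varepsilon/2\big)x^2\le W(x,t)
\le\big((1-\theta)v-\varepsilon/4\big)x^2,\qquad x\in\R .
\end{equation}
For real $x\ne0$, \eqref{v} and \eqref{W} give $W<V_0$, and also $W>V_1$ if
$\ell=\eta$. By compactness and homogeneity, there is $s\in(0,s_0)$ such that
\begin{equation}\label{comp}
W\le V_0\ \text{ on }\Gamma(s)\times D,\qquad
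W\ge V_1\ \text{ on }\Gamma(s)\times\{t\in D\mid|\ell-\eta|\le s\}.
\end{equation}

\emph{Step 4: a potential that is very negative on $E$.}
Fix $\zeta\in C_0^\infty(\C)$, $0\le\zeta\le1$, equal to $1$ near $[1/2,1]$ and
supported in $\Gamma(s/2)\cap\{\re z>1/4,\ |z|<2\}$. Let $\kappa(E)<\kappa_0<1$.
For $R=\pm2^j$ with $j\ge j_0$ and $j_0$ large, the set $R^{-1}E\cap[1/2,1]$ is
contained in a finite union $K_R\subset[1/2,1]$ of nondegenerate segments with
$\Cp K_R<\kappa_0$. The continuous subharmonic function
\[
Q_R(z)=\int\ln\frac{|z-y|}3\,d\mu_{K_R}(y)
\]
is nonpositive for $|z|\le2$, and $Q_R\le\ln\kappa_0$ on $K_R$. Both $Q_R$ and
$\nabla Q_R$ are bounded on the support of $\nabla\zeta$ by a constant depending
only on $\zeta$. Hence $\Delta(\zeta Q_R)\ge-C_\zeta$. Put
\[
\psi(z)=\frac1{\ln(1/\kappa_0)}\sum_{R=\pm2^j,\ j\ge j_0}R^2\,(\zeta Q_R)(z/R).
\]
Then $\psi\le0$, and $\psi$ vanishes near the origin and outside $\Gamma(s/2)$.
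Also $\psi(x)\le-x^2$ for $x\in E$ with $|x|\ge2^{j_0}$. Each point lies in the
supports of at most three terms, so $\Delta\psi\ge-3C_\zeta/\ln(1/\kappa_0)$. Now
fix $\kappa_0$ so small that $\Delta\psi\ge-4\varepsilon$. Then
\[
V_2=V_0+\psi=(V_0-\varepsilon|z|^2)+(\psi+\varepsilon|z|^2)
\]
is psh for $\re t>\delta$, $\ell>\eta/4$.

\emph{Step 5: gluing.}
For $\re t>\delta$ and $\ell>\eta/4$, put $V_3=\max(V_2,W)$ if $z\in\Gamma(s)$,
and $V_3=V_2$ otherwise. Near the boundary of $\Gamma(s)$, we have $V_2=V_0$, so
$V_3=V_2$ there by \eqref{comp}. Thus $V_3$ is psh, and $V_3\le V_0$. Define
\[
V=\begin{cases}
V_0,&\ell\le\eta/4,\\
\max(V_1,V_3),&\eta/4<\ell<\eta,\\
V_3,&\ell\ge\eta .
\end{cases}
\]
For $\ell<\eta/2$, we have $V_1=V_0$, and so $V=V_0$. For $\ell$ near $\eta$, we
have $V_3\ge V_1$. This follows from \eqref{comp} inside $\Gamma(s)$ and from
$V_3=V_0$ outside it. Therefore $V$ is continuous and psh, and
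$V\le V_0\le\Phi$.

Finally, let $t\in(\delta,1]$, $x\in E$, and $|x|\ge2^{j_0}$. Then
$\ell\ge1/4>\eta$. By \eqref{v} and \eqref{W},
\[
V(x,t)=\max\big(V_2(x,t),W(x,t)\big)\le\max(-x^2,-\gamma x^2)=-\gamma x^2 .
\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Theorem \ref{whole}(i) gives $\tau(E)\ge1/4$. Since $|E|=\infty$, there are
infinitely many nonzero integers $n$ with $|E\cap[n,n+1]|\ge n^{-2}$. If
$T>\pi/8$ and $f\ne0$, Theorem \ref{lower} shows that
$\int_{E\cap[n,n+1]}e^{x^2}M_f\,dx\to\infty$ along these $n$. By Theorem
\ref{crit}, $\tau(E)\le\pi/8$.

(ii) This follows from Theorems \ref{thick} and \ref{thin} and from (i).

(iii) The value $1/4$ is attained for $E=[0,\infty)$. The value $\pi/8$ is
attained for the sets with $\kappa(E)=0$ given in Example \ref{exalpha} below. For
the intermediate values, consider
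\[
E_q=\bigcup_{n=1}^\infty[n!,\,q\,n!]\in\mathscr E,\qquad q>1 .
\]
Taking $R=q\,n!$, we see that $\kappa(E_q)\ge1-1/q$. For large $R$, the set
$R^{-1}E_q\cap[0,1]$ is contained in $[0,q-1]\cup[y,y+q-1]$ with some
$y\in[0,1]$. On this set $|x(x-y)|\le q-1$, so its capacity is at most
$\sqrt{q-1}$. Hence $\kappa(E_q)\le4\sqrt{q-1}$. By (i) and (ii),
$\tau(E_q)\to\pi/8$ as $q\to1$, and $\tau(E_q)\to1/4$ as $q\to\infty$. It remains
to prove that the nonincreasing function $q\mapsto\tau(E_q)$ is continuous.

Let $1<q_0\le q<q'\le q_1$, $0<\delta<1/4$, $\delta<T<\tau(E_q)$, and
$0<\gamma<1$. Take $f$ from Lemma \ref{tof} for the set $E_q$. Multiplying $f$ by
a small constant, we may assume that $|h_f|\le e^{\Phi}$ for $\re t\ge\delta$ and
that $|h_f|\le e^{-\gamma x^2}$ on $E_q\times[\delta,T]$. For $R=n!$ and
$t\in[\delta,T]$, the subharmonic function
\[
z\mapsto R^{-2}\ln|h_f(Rz,t)|+\gamma\re z^2
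\]
is nonpositive on $[1,q]$ and is at most $C(\delta,q_1)$ for $|z|\le3q_1$.
Comparison with a multiple of $G_{[1,q]}$ shows that it is at most
$C_1\sqrt{q'-q}$ on $[q,q']$, where $C_1$ depends only on $\delta$, $q_0$, $q_1$.
Hence
\[
\ln|h_f(x,t)|\le-\big(\gamma-C_1\sqrt{q'-q}\,\big)x^2,\qquad
x\in E_{q'},\ t\in[\delta,T].
\]
For small $q'-q$, apply Theorem \ref{psh} to $V=\ln|h_f|$, and let $\gamma\to1$
and $T\to\tau(E_q)$. We obtain
\[
\tau(E_q)\ge\tau(E_{q'})\ge\big(1-C_1\sqrt{q'-q}\,\big)\big(\tau(E_q)-\delta\big).
\]
Since $\delta$ is arbitrary, $\tau(E_q)$ is uniformly continuous on $[q_0,q_1]$.
\end{proof}

\begin{remark}
The constant $\pi/8$ in Theorem \ref{lower} cannot be decreased, even for
$E_k=[x_k,x_k+1]$. Otherwise, the proof of Theorem \ref{main}(i) would give
$\tau(E)<\pi/8$ for $E=\bigcup_n[2^n,2^n+1]$, contrary to Example \ref{exalpha}.
Further, by parabolic scaling, the minimal time for the majorant
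$e^{\gamma x^2}\mathbf 1_E$ equals $\tau(\sqrt\gamma\,E)/\gamma$. Since
$\kappa(\sqrt\gamma\,E)=\kappa(E)$, Theorem \ref{main} holds for this majorant
with all times divided by $\gamma$.
\end{remark}

\section{Examples}\label{s6}

\begin{example}
By Theorem \ref{whole}, the majorant $\exp\big(x^2/(4T)-|x|^\beta\big)$,
$\beta>0$, is sufficient in time $T$ if and only if $\beta<1$. The majorant
$e^{x^2}\mathbf 1_E$ is sufficient in the time $T=1/4$ for $E=\R$, but not for
$E=[0,\infty)$, although $\tau(E)=1/4$ in both cases.
\end{example}

\begin{example}\label{exalpha}
Let $E=\bigcup_{n=1}^\infty[x_n,x_n+1]$ with $x_n=\exp(n^\alpha)$, $\alpha>0$. We
show that
\[
\tau(E)=\frac14\quad\text{if }\alpha<\frac12,\qquad
\tau(E)=\frac\pi8\quad\text{if }\alpha>\frac12 .
\]
Put $K_R=R^{-1}E\cap[0,1]$ for $R>1$, and fix a small $\varepsilon>0$.

Let $\alpha>1/2$. The number $N_R$ of points $x_n$ in $[\varepsilon R/2,R]$ is
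$O\big(1+(\ln R)^{1/\alpha-1}\big)=o(\ln R)$. For large $R$, the set $K_R$ is
covered by $[0,\varepsilon]$ and $N_R$ segments of length at most $1/R$. The set
function $1/\ln(1/\Cp)$ is subadditive on subsets of $[0,1]$
\cite[Theorem 5.1.4]{Ran}. Therefore
\[
\frac1{\ln(1/\Cp K_R)}\le\frac1{\ln(4/\varepsilon)}+\frac{N_R}{\ln4R}.
\]
Letting $R\to\infty$ and then $\varepsilon\to0$, we get $\kappa(E)=0$. The same
argument applies to $x_n=q^n$ for every $q>1$.

Let $\alpha<1/2$ and put $N=(\ln R)^{1/\alpha-1}$, so that $N/\ln R\to\infty$.
For $x_n/R\in[\varepsilon/2,1]$, the gaps $(x_{n+1}-x_n)/R$ are comparable to
$1/N$. Let $\mu$ be a probability measure with a bounded density, supported in
$[\varepsilon,1-\varepsilon]$. Spread the $\mu$-mass of each interval
$R^{-1}[x_n,x_{n+1})$ uniformly over $R^{-1}[x_n,x_n+1]$. This gives probability
measures $\mu_R$ on $K_R$ that converge weakly to $\mu$.

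Consider the energy $I(\mu_R)=\iint\ln\frac1{|x-y|}\,d\mu_R(x)\,d\mu_R(y)$. Each
segment has mass $O(1/N)$. So pairs of points from the same segment contribute
$O(N^{-1}\ln R)=o(1)$. For small $\sigma>0$, pairs from different segments with
$|x-y|\le\sigma$ contribute at most
\[
\frac CN\sum_{1\le j\le C\sigma N}\ln\frac{CN}j\le C\sigma\ln\frac1\sigma .
\]
The kernel truncated at the level $\ln(1/\sigma)$ is continuous, so weak
convergence gives $\limsup_RI(\mu_R)\le I(\mu)$. Now let $\mu$ be the normalized
restriction of $\mu_{[0,1]}$ to $[\varepsilon,1-\varepsilon]$, and let
$\varepsilon\to0$. Then $I(\mu)\to\ln4$, and so $\kappa(E)=1$. The same argument,
with $N=R^{1/p}$, applies to $x_n=n^p$ for every $p>1$.

In both cases, the value of $\tau(E)$ follows from Theorem \ref{main}(ii).
\end{example}

We have not determined $\tau(E)$ for $\alpha=1/2$. We also leave open whether the
conditions $\kappa(E)=1$ and $\kappa(E)=0$ are necessary for the two extreme
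values, and, for a general set $E$, what happens at the time $T=\tau(E)$ itself.

\end{document}
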